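# Learning in POMDPs Needs Only One Latent State per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

Hindsight observability makes POMDPs learnable by disclosing the whole latent trajectory after each training episode. We show that a single latent state per episode already gives the best possible dependence on the numbers of latent states $X$, observations $Y$ and actions $A$. With one state from a uniformly random step, our algorithm has regret $\widetilde O(\sqrt{(X^2AH^4+XYH^3)K})$ over $K$ episodes of length $H$. It needs no condition on the emissions and never sees a latent transition. We give a lower bound that matches in all five parameters up to logarithms, even for learners that choose which step to inspect. With $m\ge2$ states per episode the regret drops to $\widetilde O(\sqrt{(X^2A+XY)H^3K/m})$, which is also optimal when $H\le X^2$.

## 1 Introduction

An agent that senses its environment only partially may need exponentially many episodes to learn a good policy (Krishnamurthy et al., 2016). Lee et al. (2023) observed that training is often more informative than deployment. In their Hindsight Observable Markov Decision Process (HOMDP), the agent acts on observations alone and is shown all $H+1$ latent states when the episode ends. Their main theorem is a polynomial regret bound with no observability parameter.

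Recovering a whole latent trajectory can be expensive. Consider a robot whose true pose is annotated by hand from video, or a clinical study in which stored specimens are assayed afterwards. Each state is paid for separately, so the cost of full hindsight grows with the episode length. We ask how many of these states the learner needs.

The hardest case is one state per episode. The learner then never sees both ends of a transition, so it cannot form the counts used by tabular HOMDP algorithms. It cannot join states from different episodes either, because histories need not repeat.

**Our contributions.** We allow $m$ hindsight states per episode and define

$$\mathfrak C_1=X^2AH^4+XYH^3,\qquad \mathfrak C_m=\frac{(X^2A+XY)H^3}{m}\quad(2\le m\le H+1).$$

1. Our main result is an algorithm, HOP-F, with regret $\widetilde O(\sqrt{\mathfrak C_1K})$ from one state per episode (Theorem 4.1). The bound has no lower-order terms.
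2. We prove that this rate is optimal up to logarithms once $X$ and $H$ exceed a polylogarithmic threshold (Theorem 5.1).
3. For $m\ge2$ we obtain regret $\widetilde O(\sqrt{\mathfrak C_mK})$ (Theorem 6.1), with a matching lower bound when also $H\le X^2$. Thus the second state reduces the sample cost of learning transitions by a factor of order $H$, while further states help only in proportion to their number.

## 2 Related Work

The closest work is Lee et al. (2023), whose Theorem 4.1 states regret $\widetilde O(\sqrt{(XAH^4+XYH^5)K})$ under full hindsight. Section 5 shows that the factor $XA$ there must be $X^2A$. The total variation analysis in their Appendix C.6 is unaffected and has transition term $\sqrt{X^2AH^5K}$. Zhang et al. (2024) treat entropic risk and step-dependent kernels under full hindsight, with risk-neutral regret $\widetilde O(\sqrt{X^2YAH^5K})$. Kwon et al. (2021) and Zhou et al. (2023) study latent MDPs whose context is disclosed afterwards. The context is constant within an episode, so this is again full hindsight. Cai et al. (2024) consider computational efficiency with privileged states.

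Several papers weaken state information in other ways. Guo et al. (2024) provide extra observations in hindsight and assume that emissions distinguish the states. Shi et al. (2023) reveal some coordinates of the state and prove exponential hardness in general. Chen et al. (2023b) study MDPs whose states arrive late or go missing during execution.

A hindsight state resembles a revealing observation (Liu et al., 2022), which makes some polynomial bound plausible. However, the guarantees for revealing POMDPs summarized by Chen et al. (2023a) contain the product $X^2YA$. Our bounds contain the sum of the parameter counts $X^2A$ and $XY$.

Our algorithm combines two known ideas. The first is to use the history as an instrumental variable (Hefny et al., 2015), with the two sides of the regression measured on different samples (Angrist and Krueger, 1992). The second is defensive forecasting (Vovk et al., 2005; Chernov et al., 2010), which we use to construct the instrument online. The analysis also borrows the use of squared values to control variance (Zhang et al., 2021) and of Hellinger distance to avoid horizon factors (Wang et al., 2025).

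## 3 HOMDPs with a Hindsight Budget

### 3.1 Preliminaries

We keep the model of Lee et al. (2023). The spaces $\mathcal X,\mathcal Y,\mathcal A$ have sizes $X,Y,A\ge2$, and $H\ge2$. An episode evolves as

$$x_1\sim\rho,\qquad y_h\sim O_\star(\cdot|x_h),\qquad x_{h+1}\sim T_\star(\cdot|x_h,a_h).$$

The learner knows $\rho$ and the reward function $r:\mathcal X\times\mathcal A\to[0,1]$. Realized rewards are seen only if they are part of the observations.

A policy chooses $a_h$ from $\tau_h=(y_{1:h},a_{1:h-1})$. Its expected total reward is $v(\pi)$ in the true model and $v_{T,O}(\pi)$ in the model $(T,O)$. For an optimal history-dependent policy $\pi^\star$, the regret of the deployed policies is

$$\operatorname{Reg}(K)=\sum_{k\le K}\big(v(\pi^\star)-v(\hat\pi_k)\big).$$

We write $T_a$ for the matrix with entries $T_a(x,x')=T(x'|x,a)$ and $e_x$ for a standard basis vector. The squared Hellinger distance is $D(P,Q)=\sum_i(\sqrt{P_i}-\sqrt{Q_i})^2$. For $\delta\in(0,1)$, let $\iota=\log(8XYAHK/\delta)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

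### 3.2 Limited hindsight

After an episode, a learner with **budget $m$** names a set of at most $m$ steps in $[H+1]$ and receives the latent states at those steps. The set may depend on everything seen so far, including the episode just completed. Budget $H+1$ is the HOMDP protocol, so every upper bound below also holds in a HOMDP.

### 3.3 Comparison with full hindsight

With budget one, $T_\star$ need not be identifiable. Take two states, a uniform initial distribution and uninformative observations. A kernel that keeps the state and a kernel that resamples it uniformly give identically distributed data. We can therefore hope to learn only how $T_\star$ acts on the beliefs that occur, and those beliefs are themselves unknown.

## 4 Learning from a Single Latent State

### 4.1 The HOP-F algorithm

Hindsight OPtimism with Forecasts (HOP-F) requests the state at an independent uniform step $J_k\in[H]$. Given the latent trajectory, the vector

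$$z_h^k=H\,\mathbf 1\{J_k=h\}\,e_{x_h^k}$$

has mean $e_{x_h^k}$. The algorithm also forms a forecast $\phi_h^k\in\Delta(\mathcal X)$ of each latent state. Its parameters are

$$B=100HX\iota,\quad \lambda=\frac1{32H},\quad \lambda'=\frac{\min\{1,\sqrt{X^2A\iota/K}\}}{4H},\quad \eta=\min\{1,\iota\sqrt{HXY/K}\}.$$

**Confidence sets.** Let $n_k(x)$ count the requests before episode $k$ that returned $x$. Let $\bar O_k(\cdot|x)$ be the empirical distribution of the observations at those steps, arbitrary if there are none. Set

$$\Theta_k=\{O:\ n_k(x)\,D(\bar O_k(\cdot|x),O(\cdot|x))\le2Y\iota\ \text{ for all }x\}.\tag{1}$$

For transitions, let $I_k(a)=\{(\ell,h):\ell<k,\ h<H,\ a_h^\ell=a\}$ and

$$S_{k,a}(w)=\sum_{I_k(a)}\langle w,\phi_h^\ell\rangle^2,\qquad R_{k,a}(T,w,f)=\sum_{I_k(a)}\langle w,\phi_h^\ell\rangle\big(\langle z_h^\ell,T_af\rangle-\langle z_{h+1}^\ell,f\rangle\big).$$

The residual $R$ is linear in the $z$'s, so computing it never requires two states from one episode. Set

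$$\mathcal T_k=\{T:\ R_{k,a}(T,w,f)\le\tfrac14S_{k,a}(w)+B\ \text{ for all }a,\ w\in[-1,1]^X,\ f\in[0,1]^X\}.\tag{2}$$

**Forecasts.** Suppose episode $k$ uses the policy $\hat\pi_k$ and the model $(\hat T_k,\hat O_k)$. Let $H\beta_{h+1}^k(\tau_h,x)$ be the expected reward of that policy in that model from step $h+1$ onward, starting from history $\tau_h$ and state $x_{h+1}=x$. With $\Phi(t)=t+\eta t^2$, define

$$f_h^k=\tfrac12\Phi\big(\beta_{h+1}^k(\tau_h^k,\cdot)\big)\in[0,1]^X.$$

Let $\mathcal U$ be the set of vectors in $[-1,1]^X$ whose entries are multiples of $1/K$. Let $\mathcal N$ be the set of transition kernels whose entries are multiples of $1/(XK)$. The forecasts must pass two families of tests. Each test $j$ has a vector field and a weight.

| Test $j$ | Field $g_{h,j}^k(\phi)$ | Initial weight $W_{1,j}$ |
|---|---|---|
| $(a,u)\in\mathcal A\times\mathcal U$ | $-\lambda\mathbf 1\{a_h^k=a\}\langle u,\phi\rangle u$ | $1/(2A\lvert\mathcal U\rvert)$ |
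| $T\in\mathcal N$ | $\lambda'(\hat T_{k,a_h^k}-T_{a_h^k})f_h^k$ | $1/(2\lvert\mathcal N\rvert)$ |

We choose $\phi_h^k\in\Delta(\mathcal X)$ such that

$$\Big\langle\sum_jW_{k,j}\,g_{h,j}^k(\phi_h^k),\ e_x-\phi_h^k\Big\rangle\le0\quad\text{for all }x.\tag{3}$$

Such a point exists. The weighted field has the form $c-M\phi$ with $M$ symmetric positive semidefinite, and (3) is the optimality condition for maximizing $\langle c,\phi\rangle-\frac12\phi^\top M\phi$ over the simplex. Ties are broken by a fixed rule. Thus $\phi_h^k$ depends only on earlier episodes and on $(\tau_h^k,a_h^k)$.

> **Algorithm 1 (HOP-F).** For $k=1,\dots,K$:
>
> 1. Choose $(\hat\pi_k,\hat T_k,\hat O_k)$ to maximize $v_{T,O}(\pi)$ over deterministic $\pi$, $T\in\mathcal T_k$ and $O\in\Theta_k$. If $\mathcal T_k$ is empty, choose arbitrarily.
> 2. Run $\hat\pi_k$, and compute $\phi_h^k$ from (3) for each $h<H$.
> 3. Draw $J_k$ and request $x_{J_k}^k$.
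> 4. For each test $j$, set
> $$W_{k+1,j}=W_{k,j}\exp\sum_{h<H}\Big(\langle g_{h,j}^k(\phi_h^k),z_h^k-\phi_h^k\rangle-8H\|g_{h,j}^k(\phi_h^k)\|_\infty^2\Big).$$

### 4.2 Regret and sample complexity bounds

**Theorem 4.1.** *In every POMDP and for every $K$, HOP-F uses budget one and, with probability at least $1-\delta$, satisfies*

$$\operatorname{Reg}(K)\lesssim\iota\sqrt{(X^2AH^4+XYH^3)K}.$$

The proof is in Appendix B. The uniform mixture of the deployed policies is therefore $\epsilon$-optimal after $\widetilde O(\mathfrak C_1/\epsilon^2)$ episodes, using the same number of latent states. We note three points.

- Up to logarithms, the dependence on $X,Y,A$ and $K$ cannot be improved even with full hindsight.
- With one state in place of $H+1$, the emission term improves from $XYH^5$ in Lee et al. (2023) to $XYH^3$. The transition term improves from $X^2AH^5$ in their Appendix C.6 to $X^2AH^4$.
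- The guarantee is statistical. HOP-F plans over confidence sets and keeps exponentially many weights, whereas their tabular algorithm needs only a POMDP planner.

**Proof intuition.** Let $T$ be a candidate kernel and $u=(T_a-T_{\star,a})f$ its error on a function $f$. Constraint (2) bounds $\sum\langle u,\phi\rangle\langle u,z\rangle$. For an arbitrary instrument $\phi$, this sum could be small through cancellation. The first family of tests prevents cancellation and gives $\sum\langle u,\phi\rangle^2\lesssim HX\iota$. This radius is linear in $X$ because the union bound is over vectors rather than kernels.

The second family ensures that the transition error accumulated along the true states is not much larger than the error accumulated along the forecasts. The latter is a linear bandit error with known features. At no point must a forecast be close to the true belief.

## 5 Limits of Learning with a Hindsight Budget

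**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda=\log_2(XAH)$ and suppose $\min\{X,H\}\ge C\Lambda^3$. Suppose also that either $m=1$, or $2\le m\le H+1$ and $H\le X^2$. For every learner with budget $m$ that outputs $\hat\pi$ after $K$ episodes, some POMDP of these dimensions has*

$$\mathbb E[v(\pi^\star)-v(\hat\pi)]\ge c\Lambda^{-5}\min\big\{H,\sqrt{\mathfrak C_m/K}\big\}.$$

*Consequently the minimax expected regret is at least $c\Lambda^{-5}\min\{HK,\sqrt{\mathfrak C_mK}\}$.*

The proof is in Appendix C. It allows the learner to select steps after seeing the observations. In the minimax sense, a random step is therefore as useful as a chosen one, up to logarithms.

**Linear versus quadratic dependence on $X$.** Take $A=Y=2$, $H=\lceil\log^4X\rceil$, $m=H+1$ and $K=X^4$. Theorem 5.1 gives regret $\widetilde\Omega(X^3)$. Theorem C.1 of Lee et al. (2023), with its lower-order terms and $\delta=1/K$, would give $\widetilde O(X^{5/2})$, so it cannot hold as stated. Their Corollary C.4 multiplies a one-sided bound on $\hat T-T_\star$ by a function that may be negative. It is then applied to a difference of $\alpha$-vectors, which need not be nonnegative entrywise.

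**Intuition for the constructions.** For $m=1$, a hidden sign gains a small bias in each of about $H$ short rounds. In each round it is stored in one of two slots, and the other slot holds a fair coin. An unknown table determines the slot, and choosing the wrong one erases the accumulated bias. Two consecutive states carry constant information about the table. One state carries information only through the bias, which for an uninformed learner is about $H$ times smaller than for the optimal policy. This costs a factor $H^2$ in samples.

For general $m$, the sign is overwritten about once per episode, at a hidden time. A set of $m$ states captures roughly an $m/H$ share of the information in that event.

These constructions draw on combination locks (Krishnamurthy et al., 2016), slowly moving chains (Azar et al., 2013), hidden random checks (Papadimitriou and Tsitsiklis, 1987) and the perturbed emissions of Lee et al. (2023).

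## 6 Learning with Larger Budgets

For $m\ge2$, counting is possible again. Split $[H]$ into $G=\lceil H/(m-1)\rceil\le4H/m$ intervals of length at most $m-1$. In episode $k$, draw an interval $\mathcal J_k$ uniformly and request the states at its steps and at the step just after it.

Form $\Theta_k$ as in (1) from the steps in the sampled intervals. From the same steps, form counts $n_k(x,a)$ and empirical transitions $\bar T_k$. Keep the kernels that satisfy $n_k(x,a)D(\bar T_k(\cdot|x,a),T(\cdot|x,a))\le2X\iota$ for all $x,a$. Plan optimistically as in Algorithm 1.

**Theorem 6.1.** *For $2\le m\le H+1$, this algorithm uses budget $m$ and satisfies $\operatorname{Reg}(K)\lesssim\iota\sqrt{\mathfrak C_mK}$ with probability at least $1-\delta$.*

The proof is in Appendix D. When $Y\le XA$, the ratio $\mathfrak C_1/\mathfrak C_2$ is of order $H$, and so is $\mathfrak C_2/\mathfrak C_{H+1}$. Under the conditions of Theorem 5.1, the second state thus saves as large a factor as all the remaining states together.

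## 7 Discussion

One latent state per episode suffices to learn a POMDP with the optimal dependence on its size. The price relative to full hindsight is a power of the horizon, which we determined up to logarithms.

Some questions remain. For $m\ge2$, our lower bound assumes $H\le X^2$ and that all steps are named at once. A learner that requests states one at a time could locate rare changes by binary search and might do better. We also do not know whether Theorem 4.1 can be attained in polynomial time given a standard planner.

## A Alpha Vectors and Value Differences

Fix a model $(T,O)$ and a deterministic policy $\pi$, and write $a_h=\pi(\tau_h)$. The normalized $\alpha$-vectors (Smallwood and Sondik, 1973) are given by $\beta_{H+1}=0$ and

$$\alpha_h(\tau_h,x)=\frac{r(x,a_h)}H+\sum_{x'}T(x'|x,a_h)\beta_{h+1}(\tau_h,x'),$$

$$\beta_h(\tau_{h-1},x)=\sum_yO(y|x)\,\alpha_h\big((\tau_{h-1},a_{h-1},y),x\big).$$

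They lie in $[0,1]$, and $v_{T,O}(\pi)=H\,\mathbb E_{x\sim\rho}\beta_1(x)$. In this appendix $\eta\in(0,1]$ is arbitrary and $\Phi(t)=t+\eta t^2$.

**Lemma A.1.** *For distributions $P,Q$ and a function $g$ with values in $[0,1]$,*

$$\Phi(\mathbb E_Qg)\le\mathbb E_P\Phi(g)+12D(P,Q)/\eta.$$

*Proof.* Let $\mu$ and $V$ be the mean and variance of $g$ under $P$, and let $D=D(P,Q)$. We have

$$Q_i-P_i=2\sqrt{P_i}(\sqrt{Q_i}-\sqrt{P_i})+(\sqrt{Q_i}-\sqrt{P_i})^2.$$

Multiplying by $g_i-\mu$, summing and applying Cauchy–Schwarz gives $|\mathbb E_Qg-\mu|\le2\sqrt{VD}+D$. The function $\Phi$ is 3-Lipschitz on $[0,1]$, and $\mathbb E_P\Phi(g)=\Phi(\mu)+\eta V$. Hence

$$\Phi(\mathbb E_Qg)-\mathbb E_P\Phi(g)\le6\sqrt{VD}+3D-\eta V\le9D/\eta+3D.\qquad\square$$

Along a trajectory of the true model, let

$$d_h^O=D(O_\star(\cdot|x_h),O(\cdot|x_h)),\qquad d_h^T=D(T_\star(\cdot|x_h,a_h),T(\cdot|x_h,a_h)).$$

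Also let $f_h=\frac12\Phi(\beta_{h+1}(\tau_h,\cdot))$ and $u_h=(T_{a_h}-T_{\star,a_h})f_h$.

**Lemma A.2.** *With expectations under $\pi$ in the true model, $(v_{T,O}(\pi)-v(\pi))/H$ is at most each of*

$$2\eta+\frac{12}\eta\,\mathbb E\sum_{h\le H}d_h^O+2\,\mathbb E\sum_{h<H}u_h(x_h),\tag{4}$$

$$2\eta+\frac{14}\eta\,\mathbb E\min\Big\{1,\sum_{h\le H}(d_h^O+d_h^T)\Big\}.\tag{5}$$

*Proof.* Number the draws $y_1,x_2,y_2,\dots,x_{H+1}$ from $1$ to $2H$. Let $\mathbb E^{(i)}$ condition on everything before draw $i$. Put $U_{2h-1}=\beta_h(\tau_{h-1},x_h)$, $U_{2h}=\alpha_h(\tau_h,x_h)$ and $U_{2H+1}=0$. Lemma A.1 gives

$$\Phi(U_{2h-1})\le\mathbb E^{(2h-1)}\Phi(U_{2h})+12d_h^O/\eta.$$

Since $\Phi$ is $(1+2\eta)$-Lipschitz on $[0,1]$,

$$\Phi(U_{2h})\le(1+2\eta)\frac{r(x_h,a_h)}H+\Phi\big([T_{a_h}\beta_{h+1}(\tau_h,\cdot)](x_h)\big).$$

By Jensen's inequality, the last term is at most

$$2[T_{a_h}f_h](x_h)=\mathbb E^{(2h)}\Phi(U_{2h+1})+2u_h(x_h).$$

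Take expectations and sum over $h$. Using $U_1\le\Phi(U_1)$, $u_H=0$ and $v(\pi)\le H$ gives (4).

For (5), bound that same term by $\mathbb E^{(2h)}\Phi(U_{2h+1})+12d_h^T/\eta$ using Lemma A.1. List the errors in order as $d_1,\dots,d_{2H}$. Let $\sigma$ be the first $i$ with $d_1+\dots+d_i>1$, or $2H+1$ if there is none. The event $\{i<\sigma\}$ is determined before draw $i$, so we may sum the inequalities over $i<\sigma$:

$$\mathbb E\Phi(U_1)\le(1+2\eta)\frac{v(\pi)}H+\frac{12}\eta\,\mathbb E\min\Big\{1,\sum_id_i\Big\}+\mathbb E\Phi(U_\sigma).$$

Finally, $\Phi(U_\sigma)\le2\cdot\mathbf 1\{\sigma\le2H\}\le2\min\{1,\sum_id_i\}$. $\square$

## B Proof of Theorem 4.1

We may assume $K\ge\iota^2(X^2A+HXY)$, since otherwise $\operatorname{Reg}(K)\le HK$ suffices. The minima defining $\lambda'$ and $\eta$ then equal their second arguments. Note that $\log|\mathcal U|\le X\iota$ and $\log|\mathcal N|\le X^2A\iota$.

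Let $\mathbb E_k$ condition on the episodes before $k$. Let $\mathbb E_J$ also condition on the entire trajectory of episode $k$, including its latent states. Under $\mathbb E_J$ the forecasts are fixed and only $J_k$ is random. We drop episode indices when they are clear.

### B.1 High-probability events

**Lemma B.1.** *Let $c_1,\dots,c_{H-1}\in[0,1/(4H)]$ be fixed under $\mathbb E_J$. Suppose $|\xi|\le\sum_{h<H}c_h\omega_h$, where either $\omega_h=\|z_h\|_1+1$ for all $h$, or $\omega_h=\|z_h\|_1+\|z_{h+1}\|_1$ for all $h$. Then*

$$\mathbb E_J\exp\Big(\xi-8H\sum_hc_h^2\Big)\le1+\mathbb E_J\xi.$$

*Proof.* In both cases $\sum_h\omega_h\le2H$ and $\mathbb E_J\omega_h=2$. Thus $|\xi|\le1/2$. Cauchy–Schwarz gives $\xi^2\le2H\sum_hc_h^2\omega_h$, so $\mathbb E_J\xi^2\le V/2$ for $V=8H\sum_hc_h^2$. Since $e^\xi\le1+\xi+\xi^2$ and $1+\mathbb E_J\xi\ge1/2$,

$$\mathbb E_Je^\xi\le1+\mathbb E_J\xi+V/2\le(1+\mathbb E_J\xi)(1+V)\le(1+\mathbb E_J\xi)e^V.\qquad\square$$

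**Lemma B.2.** *With probability at least $1-\delta/8$, $T_\star\in\mathcal T_k$ for all $k\le K$.*

*Proof.* Fix $(a,w,f)$, and let $\xi$ be $\lambda$ times one episode's contribution to $R_{k,a}(T_\star,w,f)$. Then

$$\mathbb E_J\xi=\lambda\sum_{h<H}\mathbf 1\{a_h=a\}\langle w,\phi_h\rangle\big([T_{\star,a}f](x_h)-f(x_{h+1})\big).$$

This has mean zero given earlier episodes, because $\phi_h$ is determined before $x_{h+1}$ is drawn. Apply Lemma B.1 with $c_h=\lambda\mathbf 1\{a_h=a\}|\langle w,\phi_h\rangle|$. As $8H\lambda=1/4$, the process

$$\exp\big(\lambda R_{k,a}(T_\star,w,f)-\lambda S_{k,a}(w)/4\big)$$

is a supermartingale in $k$ starting at one.

Apply Ville's inequality and a union bound over $a$, $w\in\mathcal U$ and $f\in\mathcal U\cap[0,1]^X$. Outside an event of probability $A|\mathcal U|^2e^{-3X\iota}\le\delta/8$, we have $R\le S/4+96HX\iota$ on this grid for all $k$. Rounding arbitrary $w$ and $f$ to the grid changes $R$ by at most $4H$ and $S/4$ by at most $H/2$. The choice of $B$ covers both errors. $\square$

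Write $u_h^k=(\hat T_{k,a_h^k}-T_{\star,a_h^k})f_h^k\in[-1,1]^X$.

**Lemma B.3.** *With probability at least $1-\delta/8$, for all $k$, $a$ and $u\in[-1,1]^X$,*

$$\sum_{I_k(a)}\langle u,\phi_h^\ell\rangle\langle u,\phi_h^\ell-z_h^\ell\rangle\le\tfrac14S_{k,a}(u)+B,\tag{6}$$

*and*

$$\sum_{k\le K}\sum_{h<H}\langle u_h^k,z_h^k-\phi_h^k\rangle\le10HX\sqrt{AK\iota}+2H.\tag{7}$$

*Proof.* Apply Lemma B.1 to each test with $c_h=\|g_{h,j}^k(\phi_h^k)\|_\infty$. By (3),

$$\mathbb E_J\sum_jW_{k+1,j}\le\sum_jW_{k,j}\Big(1+\sum_{h<H}\langle g_{h,j}^k(\phi_h^k),e_{x_h^k}-\phi_h^k\rangle\Big)\le\sum_jW_{k,j}.$$

The total weight starts at one. By Ville's inequality, it stays below $8/\delta$ with probability at least $1-\delta/8$. On this event every test satisfies, at all times,

$$\sum\langle g,z-\phi\rangle\le8H\sum\|g\|_\infty^2+\log\frac8{\delta W_{1,j}}.$$

For $j=(a,u)$ the logarithm is at most $2X\iota$. Dividing by $\lambda$ gives (6) on $\mathcal U$, with $64HX\iota$ in place of $B$. Rounding $u$ changes the left side by at most $4H$ and $S/4$ by at most $H/2$. This proves (6).

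For (7), choose $T\in\mathcal N$ whose rows are within $1/K$ of those of $T_\star$ in $\ell_1$. Dividing its inequality by $\lambda'$ gives the bound

$$8H^2K\lambda'+2X^2A\iota/\lambda'=10HX\sqrt{AK\iota}.$$

Replacing $T$ by $T_\star$ changes the sum by at most $2H$. $\square$

### B.2 Consequences of concentration

Assume the events of Lemmas B.2 and B.3.

**Lemma B.4.** *If $T\in\mathcal T_k$, $f\in[0,1]^X$ and $u=(T_a-T_{\star,a})f$, then $S_{k,a}(u)\le12B$.*

*Proof.* Use (2) for $T$ with $w=u$ and for $T_\star$ with $w=-u$:

$$\sum_{I_k(a)}\langle u,\phi_h^\ell\rangle\langle u,z_h^\ell\rangle=R_{k,a}(T,u,f)+R_{k,a}(T_\star,-u,f)\le\tfrac12S_{k,a}(u)+2B.$$

Adding (6) gives $S_{k,a}(u)\le\frac34S_{k,a}(u)+3B$. $\square$

**Lemma B.5.** $\sum_{k\le K}\sum_{h<H}\langle u_h^k,\phi_h^k\rangle\le51HX\iota\sqrt{AK}$.

*Proof.* We use the elliptical potential argument (Abbasi-Yadkori et al., 2011). Let

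$$\Sigma_{k,a}=HI+\sum_{I_k(a)}\phi_h^\ell(\phi_h^\ell)^\top,\qquad s_{k,a}=\sum_{h<H:\,a_h^k=a}\|\phi_h^k\|^2_{\Sigma_{k,a}^{-1}}\le1.$$

When $a=a_h^k$, Lemma B.4 gives $\|u_h^k\|^2_{\Sigma_{k,a}}\le HX+12B\le13B$. Moreover,

$$\det\Sigma_{k+1,a}/\det\Sigma_{k,a}\ge1+s_{k,a}\ge e^{s_{k,a}/2}.$$

Hence $\sum_ks_{k,a}\le2X\log(1+K)\le2X\iota$. By Cauchy–Schwarz, the sum in the lemma is at most $\sqrt{13B\cdot KH\cdot2XA\iota}$. $\square$

### B.3 Final steps

The variable $Z_k=\sum_{h<H}\langle u_h^k,z_h^k\rangle$ lies in $[-H,H]$, and $\mathbb E_kZ_k=\mathbb E_k\sum_{h<H}u_h^k(x_h^k)$. Azuma–Hoeffding gives $\sum_k(\mathbb E_kZ_k-Z_k)\le H\sqrt{2K\iota}$ with probability at least $1-e^{-\iota}$. Together with (7) and Lemma B.5, this yields

$$\sum_k\mathbb E_k\sum_{h<H}u_h^k(x_h^k)\le64HX\iota\sqrt{AK}.\tag{8}$$

We turn to emissions. Since $J_k$ could be drawn before the episode, the observations recorded for each $x$ can be read in order from an i.i.d. sequence. Lemma E.1 shows that, with probability at least $1-\delta/8$, for all $k$ and $x$ we have $O_\star\in\Theta_k$ and

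$$D_k(x):=D(O_\star(\cdot|x),\hat O_k(\cdot|x))\le\frac{16Y\iota}{n_k(x)+1}.$$

Summing harmonic series gives $\sum_kD_k(x_{J_k}^k)\le16XY\iota^2$. Lemma E.2, applied to $D_k(x_{J_k}^k)/2$, then gives

$$\sum_k\mathbb E_k\sum_{h\le H}D_k(x_h^k)=H\sum_k\mathbb E_kD_k(x_{J_k}^k)\le33HXY\iota^2.\tag{9}$$

Each of the five events used fails with probability at most $\delta/8$. On their intersection the true model is feasible, so $v(\pi^\star)\le v_{\hat T_k,\hat O_k}(\hat\pi_k)$. Combining (4), (8) and (9),

$$\frac{\operatorname{Reg}(K)}H\le2\eta K+\frac{396HXY\iota^2}\eta+128HX\iota\sqrt{AK}.$$

Substituting $\eta$ proves the theorem. $\square$

## C Proof of Lower Bound Theorem 5.1

Notation in this appendix is local. Each instance is indexed by a table $\theta$ of $d$ signs, drawn uniformly, and we bound the average suboptimality. The transcript of a learner includes its random seed.

### C.1 Construction of the rounds

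Let $q=\lfloor\log_2A\rfloor$. Identify $2^q$ actions with $\{0,1\}^q$, and let any others duplicate one of them. Let $n=2^p$ be the largest power of two that is at most $X/(24\Lambda^2)$.

An episode is divided into rounds of $L=2p+q\le2\Lambda$ steps. The latent state holds the position within the round, a register in $\{0,1\}^p$, a check field with at most $2q$ values, and a payload with at most six values. This uses at most $12Lqn\le X$ states, and we pad with unreachable ones. A round proceeds as follows.

1. The register $i$ and the check $(\ell,\omega)\in[q]\times\{0,1\}$ are drawn uniformly. The first $p$ steps emit the bits of $i$.
2. The next $q$ steps emit a word $\bar a$. Its $\ell$th bit is $\omega$ and its other bits are fair coins.
3. The action $a$ taken after the last of these bits triggers the *key transition*. The register becomes a fresh uniform $j$. The check is replaced by a flag recording whether the agent is *caught*, meaning $a_\ell\ne\omega$.
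4. The last $p$ steps emit the bits of $j$. The first bit of the final action, read as a sign, is the *guess* $u$. That action triggers the *closing transition* into the next round.

The payload is never emitted and changes only at these two transitions. The kernels are time-homogeneous, because the position is part of the state.

In round $t$, write $c_t=(i_t,\bar a_t,j_t)$ and $c_t'=(i_t,a_t,j_t)$. The table $\theta$ is indexed by such triples, so

$$d=n^22^q\gtrsim X^2A/\Lambda^4.$$

We use two facts repeatedly.

- The contexts $c_t$ are i.i.d. uniform under every policy, and the law of the observed trajectory $\tau$ does not depend on $\theta$.
- The word $\bar a_t$ is independent of $\ell_t$. Given $\tau$, the agent is therefore caught independently across rounds, with probability $\chi_t$ equal to the fraction of bits on which $a_t$ and $\bar a_t$ differ. In particular, either $\chi_t=0$ and $c_t'=c_t$, or $\chi_t\ge1/q$.

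There are $N=\lfloor H/L\rfloor$ complete rounds, with $LN\ge H/2$ and $N\ge H/(4\Lambda)$. When bounding information, we complete round $N+1$ with a fixed action and show its observations to the learner. This can only help the learner, and it covers all requests up to step $H+1$.

### C.2 A hard class for one state

**Instances.** At the start of a round the payload is a sign $s$, initially fair. The key transition creates two slots indexed by $\pm1$. It puts $s$ in slot $\theta(c_t')$ and a fresh fair sign in the other.

The closing transition sets $s$ to the content of slot $u_t$, or to a fresh fair sign if the agent was caught. It then resets $s$ to $+1$ with probability $\gamma$. The reward is $\mathbf 1\{s=+1\}$ during the first $p+q$ steps of a round and zero otherwise. Set

$$R=\lceil20\log N\rceil,\qquad\gamma=\min\Big\{\frac1N,\ \frac{\sqrt{d/K}}{20Rq}\Big\}.$$

For large enough $C$ we have $Rq\le N/128$ and $d\ge\max\{2R,100\}$.

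Let $\mu_t$ be the mean of $s$ at the start of round $t$, given $\tau$. Then $\mu_1=0$ and

$$\mu_{t+1}=\gamma+(1-\gamma)(1-\chi_t)\mathbf 1\{u_t=\theta(c_t')\}\mu_t\le\gamma+\Big(1-\frac{\mathbf 1\{u_t\ne\theta(c_t)\}}q\Big)\mu_t.$$

Call $\tau$ *lucky* if $u_t=\theta(c_t)$ in some $R$ consecutive rounds among the first $N$. Let $F(\pi,\theta)$ be the probability of this under $\pi$. Unrolling the recursion gives, for $t\le N+1$,

$$0\le\mu_t\le\gamma N\ \text{ always},\qquad\mu_t\le\gamma\sum_{l\ge0}(1-1/q)^{\lfloor l/R\rfloor}=\gamma Rq\ \text{ unless }\tau\text{ is lucky}.\tag{10}$$

**Lemma C.1.** *Let $M=\lfloor d/(2R)\rfloor$. Every fixed policy satisfies $(\mathbb E_\theta F(\pi,\theta)^M)^{1/M}\le N(3/4)^R$.*

*Proof.* Fix a window of $R$ rounds, and let $F_0(\theta)$ be the probability that all its guesses match $\theta$. Then $F_0(\theta)^M$ is the probability that this happens in each of $M$ independent runs.

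Suppose these runs show $Z$ distinct contexts in the window. A uniform table matches all their guesses with probability at most $2^{-Z}$. There are $MR\le d/2$ i.i.d. contexts, and each is new with conditional probability at least $1/2$. Thus $\mathbb E_\theta F_0^M\le\mathbb E2^{-Z}\le(3/4)^{MR}$. Apply Minkowski's inequality to the sum over at most $N$ windows. $\square$

For a learner with budget one, define the event

$$\mathcal E=\Big\{F(\hat\pi,\theta)+\frac1K\sum_kF(\hat\pi_k,\theta)>\frac2{N^2}\Big\}.$$

**Lemma C.2.** $\Pr(\mathcal E)\le1/2$.

*Proof.* Let $P$ be the joint law of $\theta$ and the transcript. Let $P_0$ be the same law with $\gamma=0$.

Given $\tau$, a requested state in round $t$ consists of one sign with mean $\mu_t$, possibly a second fair sign, and other fields. These parts are independent, and the law of the other fields depends on neither $\theta$ nor $\gamma$. Under $P_0$ all the signs are fair, so the transcript is independent of $\theta$.

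Condition on the transcript and apply Lemma C.1 with the inequalities of Minkowski and Markov. Since $N^3\le(7/6)^R$ and $RM\ge d/4$,

$$P_0(\mathcal E)\le\big(N^3(3/4)^R\big)^M\le(7/8)^{RM}\le e^{-d/32}.$$

Now define an intermediate law $P'$. It answers the request in episode $k$ as $P$ does if $\sum_{l\le k}F(\hat\pi_l,\theta)\le2K/N^2$, and as $P_0$ does otherwise. The laws $P$ and $P'$ agree outside $\mathcal E$, so $P(\mathcal E)=P'(\mathcal E)$.

The KL divergence of a sign with mean $\mu$ from a fair sign is at most $\mu^2$. By (10), an episode answered as in $P$ contributes at most $(\gamma Rq)^2+(\gamma N)^2F(\hat\pi_k,\theta)$, whichever step is requested. Other episodes contribute zero. The chain rule gives

$$\mathrm{KL}(P'\|P_0)\le K\gamma^2(R^2q^2+2)\le3d/400.$$

Data processing gives $P'(\mathcal E)\log(1/P_0(\mathcal E))\le\mathrm{KL}(P'\|P_0)+\log2$. Therefore $P(\mathcal E)\le0.24+32(\log2)/d\le1/2$. $\square$

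**Value gap.** Measure value relative to the baseline in which $s$ is always fair. The policy that plays $\bar a_t$ and guesses $\theta(c_t)$ has $\mu_t=1-(1-\gamma)^{t-1}\ge\gamma(t-1)/2$. At least half of each complete round is rewarded, so this policy exceeds the baseline by at least

$$\gamma LN(N-1)/16\ge\gamma HN/64.$$

Outside $\mathcal E$, (10) shows that $\hat\pi$ exceeds the baseline by at most $\frac H2(\gamma Rq+2\gamma/N)\le\gamma HN/128$. Since $Rq\lesssim\Lambda^2$, Lemma C.2 gives

$$\mathbb E[v(\pi^\star)-v(\hat\pi)]\ge\frac{\gamma HN}{256}\gtrsim\Lambda^{-5}\min\big\{H,\sqrt{X^2AH^4/K}\big\}.\tag{11}$$

### C.3 Hard classes for any budget

The payload is now $(s,b)\in\{\pm1\}\times\{0,\pm1\}$, with $s$ initially fair. The reward is $\mathbf 1\{s=+1\}$ at every step. Fix $\gamma\le1/(4q)$. We use two versions.

**Unknown transitions.** The rounds are those of C.1. The key transition draws $b=\pm1$ with probabilities $(1\pm\gamma\theta(c_t'))/(2N)$, and $b=0$ otherwise. If $b=0$, the closing transition keeps $s$. If $b\ne0$, it sets $s=u_tb$ when the agent was not caught, and draws $s$ with mean $-1/2$ when it was. Put $d_0=n^2$.

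**Unknown emissions.** Rounds have $L=p+1$ steps and no check, and $N=\lfloor H/L\rfloor$. A round starts with a uniform register $i$ and with $b=\pm1$ each with probability $1/(2N)$. After emitting the bits of $i$, it emits $(y,\varsigma)\in[\lfloor Y/2\rfloor]\times\{\pm1\}$ with probability

$$\frac{1+\gamma b\varsigma\,\theta(i,y)}{2\lfloor Y/2\rfloor}.$$

Two of these symbols also serve as the bits. The final action gives a sign $u'$, and $s$ becomes $u'b$ if $b\ne0$.

The pair $(y,\varsigma)$ is marginally uniform. Given the observations, $b\varsigma=\pm1$ with probabilities $(1\pm\gamma\theta(i,y))/(2N)$. Put $u_t=u'\varsigma$, $c_t=c_t'=(i,y)$, $\chi_t=0$ and $d=d_0=n\lfloor Y/2\rfloor$. The first fact in C.1 continues to hold.

**Reduction to guessing.** Condition on $\tau$. In both versions, round $t$ independently overwrites $s$ with probability $1/N$, by a sign with mean

$$\nu_t=(1-\chi_t)\gamma u_t\theta(c_t')-\chi_t/2\in[-\tfrac12,\tfrac12].$$

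If $\chi_t>0$, then $\nu_t\le\gamma-1/(2q)\le-\gamma$. So $\nu_t\le\gamma u_t\theta(c_t)$ always, and a policy that knows $\theta$ attains $\nu_t=\gamma$.

The sign $s_{t'}$ at the start of round $t'$ has mean $\sum_{t<t'}N^{-1}(1-1/N)^{t'-1-t}\nu_t$. Since $(1-1/N)^N\ge1/4$,

$$v(\pi^\star)-v(\hat\pi)\ge\frac{\gamma L}{4N}\sum_{1\le t<t'\le N}\Pr\nolimits_{\hat\pi}\big(u_t\ne\theta(c_t)\big).\tag{12}$$

Let $P_\theta$ be the law of the transcript, and let $\theta^c$ be $\theta$ with entry $c$ flipped.

**Lemma C.3.** *Let $\bar\kappa=\log_2(2N)+2N/d_0$. For every $\theta$,*

$$\sum_c\mathrm{KL}(P_\theta\|P_{\theta^c})\le19Km\gamma^2\bar\kappa/N.$$

*Proof.* Fix an episode, and condition on the past, on $\tau$ and on the requested steps. Give the learner $s_1$. For each of the at most $m$ rounds $t$ containing a request, also give it all states of that round and $s_{t+1}$. This only increases the divergence. Apply the chain rule in time order. Two kinds of terms depend on $\theta$.

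The first comes from $b$ in a revealed round. It is nonzero only for $c=c_t'$, where it equals

$$\frac\gamma N\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}N.$$

The second comes from a maximal stretch of $g$ unrevealed rounds preceding a revealed round, where $1\le g\le N$. It is the divergence of the sign at the end of the stretch, given the sign at its start. An overwrite occurs in the stretch with probability at least $g/(2N)$. As $|\nu_t|\le1/2$, each final sign has probability at least $g/(8N)$ under every table.

Let $g_c$ count the rounds of the stretch with $c_t'=c$. Flipping entry $c$ changes the two probabilities by at most $\gamma g_c/N$. Bounding KL by $\chi^2$ and summing over $c$ gives at most

$$\sum_c\frac{\gamma^2g_c^2}{N^2}\cdot\frac{16N}g\le\frac{16\gamma^2\kappa}N,$$

where $\kappa$ is the largest multiplicity among $c_1',\dots,c_N'$. There are at most $m$ terms of each kind, so the episode contributes at most $19m\gamma^2\kappa/N$.

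It remains to bound $\mathbb E\kappa$. Each $c_t'$ contains a component, $(i_t,j_t)$ or $(i_t,y_t)$, that is i.i.d. uniform on $d_0$ values. The multiplicity of the $t$th such component has law $1+\mathrm{Bin}(N-1,1/d_0)$. Hence $\mathbb E2^\kappa\le2Ne^{N/d_0}$, and Jensen's inequality gives $\mathbb E\kappa\le\bar\kappa$. Summing over episodes finishes the proof. $\square$

We now apply Assouad's argument with

$$\gamma=\min\Big\{\frac1{4q},\ \sqrt{\frac{Nd}{38Km\bar\kappa}}\Big\}.$$

The average of $\mathrm{KL}(P_\theta\|P_{\theta^c})$ over $\theta$ and $c$ is at most $1/2$. By the inequalities of Pinsker and Jensen, so is the average total variation distance.

Given $c_t=c$, the test-time guess $u_t$ is a randomized function of the transcript, and the randomization does not depend on $\theta$. Its error probabilities under $\theta$ and $\theta^c$ therefore sum to at least $1-\mathrm{TV}(P_\theta,P_{\theta^c})$. So each probability in (12) is at least $1/4$ on average, and

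$$\mathbb E[v(\pi^\star)-v(\hat\pi)]\ge\gamma L(N-1)/32\ge\gamma H/128.$$

In the transition version with $H\le X^2$, we have $\bar\kappa\lesssim\Lambda^4$ and $Nd\gtrsim HX^2A/\Lambda^5$. Thus

$$\mathbb E[v(\pi^\star)-v(\hat\pi)]\gtrsim\Lambda^{-5}\min\big\{H,\sqrt{X^2AH^3/(mK)}\big\}.\tag{13}$$

In the emission version with $H\le XY$, we have $\bar\kappa\lesssim\Lambda^2$ and $Nd\gtrsim HXY/\Lambda^3$. Thus

$$\mathbb E[v(\pi^\star)-v(\hat\pi)]\gtrsim\Lambda^{-5}\min\big\{H,\sqrt{XYH^3/(mK)}\big\}.\tag{14}$$

### C.4 Combining the bounds

Let $m=1$. If $X^2AH^4\ge XYH^3$, use (11). Otherwise $H<Y$, and (14) applies.

Let $m\ge2$ and $H\le X^2$. If $X^2A\ge XY$, use (13). Otherwise $H\le X^2\le XY$, and (14) applies.

The regret statement follows by letting $\hat\pi$ be a uniformly chosen deployed policy. $\square$

## D Proof of Theorem 6.1

The intervals can be drawn in advance, so Lemma E.1 applies to every row of $T_\star$ and $O_\star$. With probability at least $1-\delta/8$, the true model is always feasible and the errors of the optimistic model in episode $k$ satisfy

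$$d_h^k:=d_h^O+d_h^T\le\frac{16Y\iota}{n_k(x_h^k)+1}+\frac{16X\iota}{n_k(x_h^k,a_h^k)+1}.$$

Let $Z_k=\min\{1,\sum_{h\in\mathcal J_k}d_h^k\}$. The function $\min\{1,t\}$ is subadditive and at most $2\log(1+t)$ for $t\ge0$. Grouping steps by state and by state-action pair gives

$$Z_k\le32Y\iota\sum_x\log\frac{n_{k+1}(x)+1}{n_k(x)+1}+32X\iota\sum_{x,a}\log\frac{n_{k+1}(x,a)+1}{n_k(x,a)+1}.$$

This telescopes to $\sum_kZ_k\le32(XY+X^2A)\iota^2$. Subadditivity over the $G$ intervals also gives

$$\mathbb E_k\min\Big\{1,\sum_{h\le H}d_h^k\Big\}\le G\,\mathbb E_kZ_k.$$

By optimism, (5) and Lemma E.2, with probability at least $1-\delta$,

$$\frac{\operatorname{Reg}(K)}H\lesssim\eta K+\frac{G(X^2A+XY)\iota^2}\eta\qquad\text{for all }\eta\in(0,1].$$

Take $\eta=\iota\sqrt{G(X^2A+XY)/K}$. If this exceeds one, use $\operatorname{Reg}(K)\le HK$ instead. Since $G\le4H/m$, the theorem follows. $\square$

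## E Auxiliary Lemmas

**Lemma E.1.** *Let $\bar P_n$ be the empirical distribution of the first $n$ i.i.d. draws from a distribution $P$ on $S$ points. With probability at least $1-KHe^{-\iota}$, we have $nD(\bar P_n,P)\le2S\iota$ for all $0\le n\le KH$. On this event, every $Q$ with $nD(\bar P_n,Q)\le2S\iota$ satisfies $D(P,Q)\le16S\iota/(n+1)$.*

*Proof.* The method of types gives $\Pr(n\,\mathrm{KL}(\bar P_n\|P)>t)\le(n+1)^Se^{-t}$ (Cover and Thomas, 2006, Theorem 11.2.1). Use $D\le\mathrm{KL}$ and $n+1\le e^\iota$, take $t=2S\iota$, and apply a union bound over $n$.

For $n\ge1$, the triangle inequality for $\sqrt D$ gives $D(P,Q)\le8S\iota/n$. For $n=0$, use $D\le2$. $\square$

**Lemma E.2.** *Let $Z_1,\dots,Z_K\in[0,1]$ be adapted, with conditional means $\mathbb E_kZ_k$ given the past. With probability at least $1-e^{-\iota}$,*

$$\sum_k\mathbb E_kZ_k\le2\sum_kZ_k+2\iota.$$

*Proof.* Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E_ke^{-Z_k}\le e^{-\mathbb E_kZ_k/2}$. Hence $\exp\sum_k(\mathbb E_kZ_k/2-Z_k)$ has mean at most one, and Markov's inequality gives the claim. $\square$
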